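# On the Convergence Time of Tsetlin Machines That Must Represent Sub-patterns Jointly

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Tsetlin Machine (TM) with $m$ clauses and voting target $T$ is known to converge almost surely on the OR operator when $m\ge 2T$. OR has three sub-patterns, so this result depends on clauses that represent two sub-patterns jointly. We ask how long the TM takes to form such clauses, as a function of the number $2N$ of automaton states. For granularity $s>3$ the answer changes sharply at $m=3T-2$. From this value on, the worst-case expected convergence time is $\Theta(N^2)$ under every input distribution. Below it, the time can be $e^{\Theta(N)}$. For $s<2$, the time is $\Theta(N^2)$ whenever $m\ge2T$. We prove the exponential slowdown for arbitrary Boolean operators. For the IDENTITY operator with irrelevant inputs, where $T$ clauses suffice for representation, we locate the boundary between linear and exponential time at $m=s(T-1)$ for every $s>2$.

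## 1 Introduction

The Tsetlin Machine (TM) [1] learns conjunctive clauses by giving every literal of every clause its own Tsetlin Automaton (TA) [2]. Each TA has $2N$ states and decides whether its literal is included. The granularity $s$ controls how specific the clauses become. The voting target $T$ spreads the $m$ clauses over the positive inputs, called sub-patterns, by withholding feedback from those that already have $T$ votes.

A TM is most readable when its clauses are short, so that each stands for many sub-patterns. In practice, clauses collect redundant literals, and several variants modify the feedback to remove them [8], [9].

Convergence was first analyzed for the one-bit operators in [3], where $s$ was also seen to decide whether one clause accepts two sub-patterns. The XOR operator was treated in [4]. Jiao, Zhang and Granmo [5] then studied AND and OR. They observed that the clauses $x_1$ and $x_2$ each represent two of the three sub-patterns of OR, and obtained almost sure convergence for $T\le\lfloor m/2\rfloor$. The same authors have since treated noise, irrelevant inputs and $k$-bit operators [6], and Belaid et al. [7] analyzed a simplified learner for conjunctions. These results concern an infinite time horizon. To our knowledge, none determines the order of the convergence time, or whether joint representation affects it.

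**Paper Contributions.** We show that the number of clauses needed to converge quickly can be much larger than the number needed to converge eventually.

- For any operator with $K$ sub-patterns, convergence can take time exponential in $N$ if $m\le\min(K,\lceil s\rceil-1)(T-1)$ (Theorem 1 and Corollary 1).
- For OR with $s>3$, this bound is exact: the time is quadratic as soon as $m\ge\max(2T,3T-2)$. For $s<2$, it is quadratic throughout the range of [5] (Theorem 2).
- The slowdown on OR needs no adversarial start. For large $s$, it is the typical outcome when all TAs begin in their central Exclude state (Theorem 3).
- For IDENTITY with enough irrelevant inputs and $s>2$, the threshold is $m=s(T-1)$ (Theorem 4).

**Paper Organization.** Section 2 describes the TM and collects three estimates. Section 3 proves the general lower bound. Sections 4 and 5 analyze the OR and the IDENTITY operators, and Section 6 concludes.

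## 2 Brief Overview of the TM

### 2.1 The Training Process

We use the model of [5], in which all clauses have positive polarity. Throughout, $m\ge T\ge1$ are integers, $s>1$, and $\sigma=1/s$. Inputs $X\in\{0,1\}^o$ are drawn independently from a distribution $p$ and labeled by an operator $f$. Every distribution is assumed to satisfy $p_{\min}=\min_Xp(X)>0$. An input is a *sub-pattern* if $f(X)=1$, and is *negative* otherwise.

In each clause, the state of the TA for a literal $\ell$ is a *height* $h(\ell)\in\{1-N,\dots,N\}$. We call $1-N$ the *floor* and $N$ the *ceiling*. The literal is included when $h(\ell)\ge1$. A clause $C$ *fires* on $X$, written $C(X)=1$, if all its included literals are true. In particular, an empty clause always fires. Let $v(X)$ be the number of clauses that fire on $X$.

**Type I Feedback.** If $f(X)=1$, each clause is selected independently with probability $u_1=(T-v(X))^+/(2T)$. A selected clause is updated by

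$$h(\ell)\leftarrow h(\ell)+C(X)\,\ell(X)-B(\ell),\tag{1}$$

truncated at the floor and the ceiling. The *noise bits* $B(\ell)$ are independent and equal 1 with probability $\sigma$. We call the feedback a *hit* if $C(X)=1$ and a *miss* otherwise.

**Type II Feedback.** If $f(X)=0$, each clause is selected independently with probability $u_2=(T+\min(T,v(X)))/(2T)$. If a selected clause fires, the heights of all literals false on $X$ increase by one. We call this a *correction*.

These rules are equivalent to the two feedback tables of [5].

### 2.2 The Convergence Time

A sub-pattern $X$ is *active* if $v(X)<T$ and *blocked* otherwise. The TM is *absorbed* when all sub-patterns are blocked and no clause fires on a negative input. Let $\tau$ be the number of samples until absorption, and let

$$\bar\tau_N=\max_{\text{initial states}}\mathbb E\,\tau .$$

Unless stated otherwise, $N\to\infty$ while $o,m,T,s,p$ are fixed, and constants may depend on the fixed parameters.

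Three simple facts are used repeatedly.

- If $\mathbb P(\tau\le t)\ge q$ from every state, then $\bar\tau_N\le t/q$.
- Let $X$ be active. A *prescribed move* is the event that $X$ is drawn, only one specified clause is selected, and its noise bits take specified values. Since $1/(2T)\le u_1\le1/2$, it has probability at least a constant $\pi>0$.
- We may draw an infinite sequence of noise bits for every TA in advance, and use its $n$-th term at the $n$-th Type I Feedback to that clause. Conditioning on these sequences does not change the rules for drawing inputs and selecting clauses.

### 2.3 Three Estimates

The first two lemmas are standard drift estimates, in the spirit of [2] and [10]. The *depth* of a TA is $h$ if its literal is included and $1-h$ otherwise. A reward increases the depth, up to $N$. A penalty decreases it, or switches the action if the depth is 1.

**Lemma 1.** *Let $\rho>1$. Suppose that at every step between two stopping times, the conditional probability of rewarding a given TA is at least $\rho$ times that of penalizing it. If the TA starts this period at depth $d$, the probability that it switches during the period, within its first $t$ steps, is at most $\rho^{-d}+t\rho^{-N}$.*

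**Proof:** Set the depth to 0 at a switch, and stop there or at the end of the period. The expected change of $\rho^{-\text{depth}}$ in one step is at most 0 below depth $N$, and at most $\rho^{-N}$ at depth $N$. Markov's inequality gives the claim. ∎

**Lemma 2.** *Fix $b>0$ and $\beta'>\beta\ge0$. Let $U_t,V_t\in[0,b]$ be adapted, with $\mathbb E[U_t\mid\mathcal F_{t-1}]\le\beta\,\mathbb E[V_t\mid\mathcal F_{t-1}]$. With probability $1-o(1)$, every interval $I\subseteq[1,N^3]$ satisfies*

$$\sum_{t\in I}U_t\le\beta'\sum_{t\in I}V_t+\sqrt N .$$

**Proof:** Put $\xi=U_t-\beta'V_t$ and $\mu=\mathbb E[V_t\mid\mathcal F_{t-1}]$. Conditionally on $\mathcal F_{t-1}$, we have $\mathbb E\xi\le-(\beta'-\beta)\mu$ and $\mathbb E\xi^2\le b(\beta+\beta'^2)\mu$. Since $e^y\le1+y+y^2$ for $y\le1$, a small constant $\lambda>0$ gives $\mathbb Ee^{\lambda\xi}\le1$. Each of the at most $N^6$ intervals therefore fails with probability at most $e^{-\lambda\sqrt N}$. ∎

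**Lemma 3.** *Suppose that all negative inputs have $x_1=0$. There are constants $c_0,c_1>0$ such that, with probability $1-o(1)$, every clause receives Type I Feedback at least $c_0|I|-c_1N$ times in every interval $I\subseteq[1,\min(\tau,N^3)]$. This holds uniformly in the initial state, and also conditionally on the noise sequences.*

**Proof:** Let $n_j$ and $F_j$ count the Type I updates and the corrections of clause $j$ in $I$. Before absorption, each step has probability at least $p_{\min}/(2T)$ of giving Type I Feedback to clause $j$ or a correction to some clause. Lemma 2 yields

$$|I|=O\Big(n_j+\sum_iF_i+\sqrt N\Big).$$

Every correction increases $h(x_1)$, so $F_i\le n_i+2N$. All clauses have the same selection probability, so Lemma 2 also gives $n_i\le2n_j+\sqrt N$. Hence $|I|=O(n_j+N)$. ∎

## 3 Slow Convergence for an Arbitrary Operator

Consider clauses $C_1,\dots,C_m$ that fire on no negative input and leave some sub-pattern active. Type I Feedback reaches them according to the probability distribution

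$$w(X)\propto p(X)\,(T-v(X))^+$$

on the sub-patterns. Write $w(C)$ for the mass of the sub-patterns on which $C$ fires. We call the clauses a *trap* if

$$w(C_j)>\sigma>w(C_j\wedge\ell)\quad\text{for every }j\text{ and every literal }\ell\notin C_j.\tag{2}$$

The role of $1/s$ as a frequency threshold goes back to [1] and [3]. In (2), however, the frequencies are determined by the clauses themselves. The missing votes produce the feedback that holds the clauses in place.

**Theorem 1.** *For every trap there are constants $c>0$ and $\rho>1$ such that $\mathbb E\tau\ge c\rho^N$ from every state having these clauses.*

**Proof:** Until some TA switches, $w$ is unchanged and no correction occurs. By (1), the odds of reward to penalty for an included literal and for an excluded literal $\ell$ are, respectively,

$$\frac{(s-1)\,w(C_j)}{1-w(C_j)}\qquad\text{and}\qquad\frac{1-w(C_j\wedge\ell)}{(s-1)\,w(C_j\wedge\ell)}.$$

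By (2), these odds, which may be infinite, are all at least some $\rho>1$.

Choose $d$ with $2om\rho^{-d}\le1/4$. We may assume $N\ge d$. A prescribed move with $B=0$ on included literals and $B=1$ on excluded literals penalizes no TA. By (2), any given TA is rewarded by such a move for a suitable active input. Thus all depths reach $d$, without a switch, with probability at least $\pi^{2omd}$. By Lemma 1 and a union bound, there is then no switch for $\lfloor\rho^N/(8om)\rfloor$ steps, with probability at least $1/2$. ∎

**Corollary 1.** *Let $f$ have $K$ sub-patterns. Then $\bar\tau_N\ge e^{\Omega(N)}$ in each of the following cases:*

*(a) for some $p$, if $m\le r(T-1)$ for an integer $r\le K$ with $r<s$;*

*(b) for the uniform $p$, if $s>K$, $m\le K(T-1)$, and $K$ divides $m$;*

*(c) for any given $p$, if $s>T/p_{\min}$ and $m\le K(T-1)$.*

**Proof:** The *minterm* of $X$ is the clause consisting of all $o$ literals true on $X$. Take $n_X\le T-1$ copies of the minterm of each sub-pattern $X$, with $\sum_Xn_X=m$. Adding a literal to a minterm makes it contradictory. Hence (2) requires only that $w(X)>\sigma$ whenever $n_X>0$.

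For (a), use $r$ sub-patterns. Give them probabilities proportional to $1/(T-n_X)$ and let all other probabilities tend to zero, so that $w(X)\to1/r>\sigma$. For (b), take $n_X=m/K$, so that $w(X)=1/K$. For (c), note that $w(X)\ge p_{\min}/T$. ∎

For example, the OR of $k$ bits has absorbing states once $m\ge kT$. For $s>2^k-1$, it still has traps with $(2^k-1)(T-1)$ clauses under the uniform distribution.

## 4 Convergence Time Analysis for the OR Operator

Let $f=x_1\vee x_2$, with sub-patterns $10$, $01$ and $11$. Among clauses that do not fire on $00$, only $x_1$ and $x_2$ cover two sub-patterns. Every absorbing state therefore contains at least $3T-m$ such joint clauses. We show that a requirement of two joint clauses is always cheap, whereas a requirement of three can be exponentially expensive.

### 4.1 The Transitions of a Clause

For a given clause, write

$$a_i=h(x_i),\qquad b_i=h(\neg x_i),\qquad D=a_1-a_2 .$$

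The clause is *open* if $a_1,a_2\le0$, that is, if it fires on $00$. Apart from noise and truncation, its heights change as follows.

| Event | Requires | Adds one to |
|---|---|---|
| Hit at $10$ | $a_2,b_1\le0$ | $a_1,b_2$ |
| Hit at $01$ | $a_1,b_2\le0$ | $a_2,b_1$ |
| Hit at $11$ | $b_1,b_2\le0$ | $a_1,a_2$ |
| Correction | $a_1,a_2\le0$ | $a_1,a_2$ |

### 4.2 The Threshold for Fast Convergence

**Theorem 2.** *Consider the OR operator with $m\ge2T$.*

*(a) If $m\ge3T-2$ or $s<2$, then $\bar\tau_N=\Theta(N^2)$ for every $p$.*

*(b) If $m\le3T-3$ and $s>3$, then $\bar\tau_N=e^{\Theta(N)}$ for some $p$. This holds for the uniform $p$ if $3$ divides $m$, and for any $p$ with $s>T/p_{\min}$.*

**Proof:** The main task is the upper bound in (a). In Step 1 we define an event of probability bounded away from zero. On this event, negated literals eventually occur only in clauses of the expected form (Step 2), the sub-pattern $11$ stays blocked (Step 3), and the clauses divide almost correctly between $10$ and $01$ (Step 4). Step 5 finishes the absorption, and Step 6 supplies the remaining bounds.

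**Step 1: A favorable event.** Using Lemma 3, fix an integer $\Lambda$ with $c_0\Lambda\ge4$. We consider five consecutive *phases* of $\Lambda N^2$ steps each. Let $\varepsilon>0$ be a sufficiently small constant, depending only on $p$ and $s$.

Assign a slope $\theta$ to each TA. Negated literals have $\theta=2$. The pair $(x_1,x_2)$ has slopes $(0,1)$ in clauses $1,\dots,T$, and $(1,0)$ in the other clauses. We require that, for every TA, every block of $n$ consecutive terms among its first $5\Lambda N^2$ noise bits satisfies

$$\Big|\sum B-\Big(\sigma+\frac\theta N\Big)n\Big|\le\varepsilon N.\tag{3}$$

By Donsker's theorem [11], the interpolated process $z\mapsto N^{-1}\sum_{i\le zN^2}(B_i-\sigma)$ converges weakly on $[0,5\Lambda]$ to a nondegenerate Brownian motion. With positive probability, that motion stays strictly within $\varepsilon/2$ of the line $\theta z$. The $4m$ sequences are independent, so the probability of (3) is bounded away from zero.

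Conditionally on the noise, the following hold with probability $1-o(1)$, for all clauses and all intervals within the five phases.

- **(E1)** Each phase completed before absorption gives every clause at least $3N^2$ Type I updates.
- **(E2)** A clause that receives $F$ corrections in an interval receives at most $2F/p_{\min}+\sqrt N$ hits while open in that interval.
- **(E3)** Suppose $s<2$, and fix $\sigma'\in(1/2,\sigma)$. For clauses $j,j'$, let $V$ be the sum of their numbers of Type I updates in an interval. The updates of $j$ on $10$ and those of $j'$ on $01$ together number at most $\sigma'V+\sqrt N$.

Here (E1) is Lemma 3. For (E2), apply Lemma 2, noting that an open clause is hit with probability at most $1/2$ and corrected with probability at least $p_{\min}/2$. For (E3), apply Lemma 2 with $\beta=1/2$.

In Steps 2–4 we assume (3), (E1)–(E3), and that the TM is not absorbed during the five phases. All times lie within these phases, and $N$ is large.

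**Step 2: The negated literals.** We show that, from the end of phase 2 on, every clause satisfies

$$b_2\ge1\ \Rightarrow\ (a_2\le0,\ D\ge2),\qquad b_1\ge1\ \Rightarrow\ (a_1\le0,\ D\le-2).\tag{4}$$

By symmetry, it suffices to prove the first implication.

Put $G=b_2-a_1$. While $G\ge1$, the height $b_2$ is above the floor and $a_1$ is below the ceiling, so truncation cannot increase $G$. Every event that adds to $b_2$ also adds to $a_1$. By (3), a stretch of such steps with $n$ Type I updates changes $G$ by at most $2\varepsilon N-n/N$. By (E1), $G$ becomes nonpositive during phase 1. Applying the same bound after its latest nonpositive value, we obtain

$$G\le2+2\varepsilon N\le3\varepsilon N\quad\text{from the end of phase 1 on.}\tag{5}$$

A clause with $a_2,b_2\ge1$ is contradictory and receives only misses. By (3), this cannot last throughout phase 1. A hit never makes a clause contradictory, so the situation can recur only through a correction, which leaves $a_1\le a_2=1$. Hence

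$$a_2,b_2\ge1\ \Rightarrow\ a_1\le a_2=1\quad\text{from the end of phase 1 on.}\tag{6}$$

Now suppose that the first implication of (4) fails at a time $t$, at or after the end of phase 2. By (6), we have $b_2\ge1$, $a_1\le1$, $a_2\le1$ and $D\le1$ at that time. Thus $G(t)\ge0$, and (5) shows that $a_1,a_2,b_2$ are all $O(\varepsilon N)$ in absolute value. In this step, implied constants depend only on $p$.

Let $[t',t]$ be the longest interval, starting no earlier than the end of phase 1, on which these three heights stay in $[-N/2,N/2]$. They are not truncated there. If the clause receives $n$ Type I updates and $F$ corrections in this interval, then

$$0\le G(t)\le G(t')-F-n/N+2\varepsilon N .$$

Together with (5), this gives $|G(t')|\le3\varepsilon N$ and $F+n/N\le5\varepsilon N$. By (E2), the clause receives only $O(\varepsilon N)$ hits while open. By (E1), the interval does not contain phase 2. Maximality then implies that one of the three heights has absolute value at least $N/2-1$ at time $t'$.

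While $D>0$, a hit at $01$ requires $a_2<a_1\le0$, so the clause is open. Consequently, within $[t',t]$, the difference $D$ can fall by only $O(\varepsilon N)$ over a stretch on which it is positive. Likewise, it can rise by only $O(\varepsilon N)$ over a stretch on which it is negative. Since $D(t)=O(\varepsilon N)$, we get $D(t')=O(\varepsilon N)$.

At time $t'$, the three heights therefore agree up to $O(\varepsilon N)$. For small $\varepsilon$, they are all above $N/3$ or all below $-N/3$. The first case contradicts (6). In the second case the clause is open. Its corrections and its hits while open number only $O(\varepsilon N)$, so $a_1$ and $a_2$ stay below $-N/4$ until time $t$. This is again a contradiction, and (4) follows.

**Step 3: The sub-pattern $11$ stays blocked.** Let $k_i$ be the number of clauses that include $\neg x_i$. By (4), every clause counted by $k_2$ fires on $10$. While $k_2\ge T$, that sub-pattern is blocked, and no height $b_2$ increases. By (3) and (E1), this cannot last throughout phase 3.

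Once $k_2\le T-1$, the inequality persists. Indeed, $k_2$ can increase only when $10$ is active and drawn. Every clause that includes $\neg x_2$ after such a step fired on $10$ before it, and there were at most $T-1$ of those. The same reasoning applies to $k_1$. From the end of phase 3 on, therefore,

$$k_1,k_2\le T-1,\qquad v(11)\ge m-k_1-k_2 .$$

If $m\ge3T-2$, this gives $v(11)\ge T$.

If instead $s<2$, we show that $k_1=0$ or $k_2=0$. Suppose that at a time $t$, at or after the end of phase 3, clause $j$ includes $\neg x_2$ and clause $j'$ includes $\neg x_1$. Let $S$ be the sum of these two heights, so that $S(t)\ge2$. By (3) and (E3), over a stretch on which neither height is at the floor, $S$ changes by at most

$$3\varepsilon N-(\sigma-\sigma')V .$$

If neither has ever been at the floor, then $V\ge3N^2$ on $[0,t]$, which gives $S(t)<0$. Otherwise, start the stretch just after the latest visit of either height to the floor. At its start $S\le2$. Moreover $V\ge N-1$, because that height has to climb to 1. For small $\varepsilon$ this gives $S(t)<2$. Both cases are contradictory, so $v(11)\ge m-(T-1)\ge T$.

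With $11$ blocked, a clause with $a_1,a_2\ge1$ receives only misses and loses one of these literals during phase 4. It can include both again only through a correction. Hence, from the end of phase 4 on,

$$a_1,a_2\ge1\ \Rightarrow\ a_1=a_2=1.\tag{7}$$

Call a state *settled* if $11$ is blocked and all clauses satisfy (4) and (7). In a settled state, clauses with $D\ge1$ fire on $10$, and clauses with $D\le-1$ fire on $01$.

**Step 4: The clauses become balanced.** Call a settled state *balanced* if at least $T$ clauses have $D\ge-1$ and at least $T$ have $D\le1$.

Suppose that no state in phase 5 is balanced. At each time, either more than $m-T$ clauses have $D\ge2$, or more than $m-T$ have $D\le-2$. Two sets of this size intersect, and $D$ changes by at most 2 per step. The same alternative therefore holds throughout the phase.

Assume the first alternative. Then $10$ is blocked, and all Type I Feedback comes from $01$. Consider a clause with index $j>T$. Corrections leave its value of $D$ unchanged. While $D\ge0$, a Type I update changes $D$ by at most $B(x_2)-B(x_1)$. Truncation could matter only if $a_1=a_2=1-N$. In that case the clause is empty by (4), and the change is $B(x_2)-1$, so the bound still holds.

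By (3), these bounds sum to at most $2\varepsilon N-n/N$ over $n$ updates. By (E1), the clause reaches $D\le-1$ during the phase. From then on it fires on $01$, and $D$ cannot increase. At the end of the phase, all $m-T\ge T$ such clauses have $D\le-1$, contradicting the first alternative. The second alternative is excluded in the same way, using the clauses with $j\le T$.

Thus, from any state, the TM is absorbed or visits a balanced state within $5\Lambda N^2$ steps, with probability bounded away from zero.

**Step 5: Absorption from a balanced state.** By the strong Markov property, we may restart from a balanced state without any conditioning. Sort the clauses by $D$. Let $A$ consist of the $T$ largest and $A'$ of the $T$ smallest. These sets are disjoint because $m\ge2T$.

If $10$ is active, some clause of $A$ does not fire on it. That clause has $D\in\{-1,0\}$. By (4) it has no negated literal, so $a_2\ge1$. Prescribe a miss on $10$ that lowers only its height $a_2$. This increases $D$ by one and keeps the state settled. If only $01$ is active, act symmetrically in $A'$. At most $4T$ such moves can be needed.

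When no sub-pattern is active, only corrections occur. They preserve $D$, $b_1$ and $b_2$, and they keep the state settled. Each clause receives at most $N+2$ of them, and each has a bounded expected waiting time. If the prescribed moves are forced, absorption therefore takes $O(N)$ expected steps. Without forcing, it occurs within $O(N)$ steps with probability at least $\pi^{4T}/2$. This proves $\bar\tau_N=O(N^2)$.

**Step 6: The remaining bounds.** For the lower bound in (a), start with $T-1$ copies of $\neg x_1\wedge x_2$. Let the other $m-T+1$ clauses, which we call *spare*, have $a_1=1$ and all other heights at the floor.

As long as all spare clauses have $D\ge1$, the following facts hold by induction. The sub-patterns $10$ and $11$ are blocked, and the copies keep their form. A spare clause that fires on $01$ blocks it, so spare clauses are never hit, and they keep $a_1\in\{0,1\}$.

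A spare clause thus has $D\ge N-1$ whenever $a_2$ is at the floor. At other times, $D$ changes only by the noise differences $B(x_2)-B(x_1)$. Absorption requires a spare clause with $D\le-1$, and hence a block of these differences with sum at most $-(N-1)$. By Kolmogorov's inequality, $\mathbb P(\tau\le t)\le2mt/(N-1)^2$. This gives $\bar\tau_N=\Omega(N^2)$.

The lower bounds in (b) are Corollary 1 with $K=3$. For the upper bound, we steer toward a fixed solution, as in random-walk algorithms for satisfiability [12]. Assign the target $x_1$ to $T$ clauses and the target $x_2$ to $T$ others.

If $X$ is active, some clause whose target is true on $X$ does not fire on $X$. Prescribe a miss that lowers only one of its included literals that is false on $X$. This decreases the sum of its three other heights minus the height of its target. Corrections preserve that quantity, so there are $O(N)$ such moves in total. If nothing is active and the TM is not absorbed, require a correction. Each correction increases some $a_1$, so there are also $O(N)$ of these. Absorption thus occurs within $O(N)$ steps with probability at least $e^{-O(N)}$. ∎

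The example in [5] has $m=7$ and $T=3$, which lies exactly on the threshold and has quadratic convergence time. Remove one clause, and take uniform inputs, $s=10$ and $N=100$. Two copies of each minterm form a trap with $\rho=4.5$. Started there at full depth, the TM needs more than $10^{63}$ samples with probability at least $1/2$.

**Remark 1.** This trap gives every sub-pattern some votes, but fewer than $T$. It classifies OR correctly with decision threshold 1 and rejects every input with decision threshold $T$. Our lower bounds concern absorption, which is the notion of convergence in [5].

### 4.3 The Behavior from Empty Clauses

We next show that the TM can run into a trap by itself.

**Theorem 3.** *Consider the OR operator with $2T\le m\le3T-3$ and any $p$. Let all heights start at 0, and suppose $\rho=(s-1)p_{\min}/T>1$. Then, for every $N$,*

$$\mathbb P\big(\tau\le\rho^{N-1}\big)\le2\exp\Big(-\frac{(3T-m-1)^2}{2(m-T+1)}\Big)+\frac cs,$$

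*where $c$ depends only on $m$, $T$ and $p$.*

**Proof:** Constants in this proof do not depend on $s$ or $N$, and we may assume that $s$ is large. Nothing changes until $00$ is first drawn. At that step $u_2=1$, so every clause becomes $x_1\wedge x_2$ with $a_1=a_2=1$. Call a clause *fresh* until it first loses one of these literals.

We follow $n=m-T+1$ rounds. In each round, we first wait until a fresh clause loses a literal and becomes $x_1$ or $x_2$. We then wait until it becomes $x_1\wedge\neg x_2$ or $\neg x_1\wedge x_2$, respectively. We stop and declare a *failure* if one of the following occurs:

1. For the $T$-th time, a fresh clause becomes $x_1$, or for the $T$-th time one becomes $x_2$.
2. Fresh clauses lose a second literal within one round, possibly simultaneously with the first.
3. A clause that is no longer fresh loses a literal, or any clause does so after the last round.

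Before a failure, $10$ and $01$ are active, so the TM is not absorbed. No clause is open, and $11$ is blocked during the rounds. Hence the changes described above are the only possible ones. After the last round, $T-1$ fresh clauses remain and all three sub-patterns are active.

A single loss is equally likely to remove $x_1$ or $x_2$, given the past. The first kind of failure thus has probability at most $2\,\mathbb P(\mathrm{Bin}(n,1/2)\ge T)$. Hoeffding's inequality bounds this by the exponential term in the theorem.

During the rounds, a given literal of a fresh clause is lost with probability $\Theta(1/s)$ per step. Two given literals are lost together with probability at most $1/s^2$. The first wait of a round therefore has mean $O(s)$, and ends in a multiple loss with probability $O(1/s)$.

During the second wait, the required negated literal has upward drift bounded away from zero. Its height started at 0 and has fallen with probability at most $1/s$ per step. By induction over the rounds, the expected elapsed time is $O(s)$, so its expected distance from inclusion is $O(1)$. The second wait therefore has mean $O(1)$. In total, the second kind of failure has probability $O(1/s)$.

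Every literal in the third kind of failure belongs to a clause that fires on an active sub-pattern. It is rewarded with probability at least $p_{\min}(1-\sigma)/(2T)$ and penalized with probability at most $\sigma/2$. By Lemma 1, one of these at most $2m$ literals is lost by time $\rho^{N-1}$ with probability at most $4m/\rho=O(1/s)$. ∎

For a fixed ratio $T/m\in(1/3,1/2]$, the exponential term is $e^{-\Omega(m)}$. Taking first $m$ and then $s$ large makes slow convergence arbitrarily likely.

**Remark 2.** The initialization matters. Suppose that all literals start excluded, with $D\ge1$ in at least $T$ clauses and $D\le-1$ in at least $T$. Then no sub-pattern ever becomes active, and corrections alone give absorption in $O(N)$ expected steps. If the Exclude states are chosen at random, as in [4], independently and uniformly, this happens with high probability when $m$ and $N$ are large and $T/m<1/2$ is fixed.

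## 5 Convergence Time Analysis for the IDENTITY Operator

Let $f(X)=x_1$, with $o-1$ irrelevant inputs. The clause $x_1$ represents all $2^{o-1}$ sub-patterns jointly, so absorbing states exist for every $m\ge T$. Irrelevant inputs were found in [6] not to obstruct almost sure convergence. We show that they can multiply the number of clauses needed for fast convergence by about $s$.

**Theorem 4.** *Let $f(X)=x_1$.*

*(a) If $m>s(T-1)$, then $\bar\tau_N=\Theta(N)$ for every $o$ and every $p$.*

*(b) If $m<s(T-1)$, $s>2$ and $o\ge m+1$, then $\bar\tau_N\ge e^{\Omega(N)}$ for some $p$.*

**Proof:** For (a), Steps 1–3 show that hits make up a fraction of essentially at least $\sigma$ of the Type I Feedback to each clause. Step 4 shows that this cannot continue for long. Step 5 proves (b).

Consider the first $RN$ steps, where $R$ is a large constant. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every block sum among the first $RN$ noise bits of every TA is within $N^{2/3}$ of its mean. We work on this event and on those supplied by Lemmas 2 and 3. Put $L=\lceil N^{3/4}\rceil$. For a fixed clause, let

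$$g=h(x_1),\qquad M=\max_{\ell\ne x_1}h(\ell).$$

**Step 1: Few corrections separate $x_1$ from another literal.** Fix $\ell\ne x_1$. Call a correction *$\ell$-separating* if its input satisfies $\ell$ and $h(\ell)\ge-2L$ just before it. Such a correction increases the gap $\gamma=g-h(\ell)$ by one. It occurs only when $g\le0$, and hence only when $\gamma\le2L$.

Call a time a *reset* if $g$ is at the ceiling or $h(\ell)$ is at the floor. At a reset, $\gamma\ge0$. Every hit and every correction adds one to $g$. Between resets, therefore, only noise can decrease $\gamma$, and its net effect over any stretch is at most $2N^{2/3}$.

It follows that at most $2N+O(L)$ separating corrections precede the first reset. Each later stretch without resets contains $O(L)$ of them. A separating correction comes at least $N/2$ steps after the preceding reset, so at most $2R$ later stretches contain one. For large $N$, the total is at most $3N$.

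**Step 2: Few corrections occur while $M\ge-2L$.** Let $F^*$ count these corrections. Suppose that $M\ge-2L$ and that the clause fires on some negative input. Then it is not contradictory and does not include $x_1$.

Let $\ell$ attain $M$. The clause does not include $\neg\ell$, since either $\neg\ell=x_1$ or $h(\neg\ell)\le h(\ell)$. It therefore fires on a negative input that satisfies $\ell$. An $\ell$-separating correction follows with probability at least $p_{\min}/2$. Lemma 2 and Step 1 give $F^*\le c_2N$, where $c_2$ does not depend on $R$.

**Step 3: Each clause receives many hits.** Split time into windows of $L$ steps, the last possibly shorter, and put $M'=\max(M,-L)$. Let $n$, $H$ and $F^*$ count the Type I updates, the hits, and the corrections of Step 2 in one window. We claim that the change of $M'$ over the window is at most

$$H+F^*-\sigma n+N^{2/3}.\tag{8}$$

If $M\le-L$ at the end of the window, no literal other than $x_1$ was included during it. Then $H=n$, and $M'$ has not increased. Otherwise, a literal attaining $M$ at the end had height above $-2L$ throughout. It never met the floor, and every correction in the window is counted by $F^*$. So (8) follows from (1).

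There are $O(RN^{1/4})$ windows, so their error terms sum to $o(N)$. The totals for clause $j$ therefore satisfy

$$H_j\ge\sigma n_j-(c_2+3)N.\tag{9}$$

**Step 4: The supply of hits is too small.** At most $T-1$ clauses fire on an active sub-pattern. In each step, the expected number of hits is thus at most $(T-1)/m$ times the expected number of Type I updates. Choose $\beta'$ with $(T-1)/m<\beta'<\sigma$. Lemma 2 gives

$$\sum_jH_j\le\beta'\sum_jn_j+\sqrt N .$$

With (9), this yields $\sum_jn_j\le c_3N$, where $c_3$ does not depend on $R$. If $\tau\ge RN$, however, Lemma 3 gives $n_j\ge(c_0R-c_1)N$. For large $R$, absorption therefore occurs within $RN$ steps with probability $1-o(1)$, from every state. Starting with all heights at the floor shows that $\bar\tau_N\ge N$. This proves (a).

**Step 5: A trap below the threshold.** Put $q=T-1\ge1$ and $r=\lceil s\rceil-1\ge2$. If $m\le rq$, apply Corollary 1(a) with $\min(r,m)$ sub-patterns.

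Otherwise, $\alpha=m/q$ satisfies $r+1/q\le\alpha<s\le r+1$. In particular,

$$\alpha>2,\qquad q\ge2,\qquad s\le\alpha+1-1/q .$$

Take $C_j=x_1\wedge x_{j+1}$ for $j=1,\dots,m$. Let $p$ tend to the uniform distribution on the sub-patterns in which exactly $q$ of $x_2,\dots,x_{m+1}$ equal 1. Each of them has $T-1$ votes, so $w$ tends to the same distribution. In the limit, $w(C_j)=1/\alpha>\sigma$.

Adding a literal multiplies this mass by $0$, $1/2$, $(q-1)/(m-1)$ or $(m-q)/(m-1)$. The last factor is the largest, because $m>2q$. Hence

$$w(C_j\wedge\ell)\le\frac{\alpha-1}{\alpha(\alpha-1/q)}<\frac1{\alpha+1-1/q}\le\sigma .$$

The strict inequality follows from $(\alpha-1)(\alpha+1-1/q)=\alpha(\alpha-1/q)-(1-1/q)$. Thus (2) holds for all $p$ close to the limit, and Theorem 1 applies. ∎

## 6 Conclusions

Joint representation lowers the number of clauses that a TM needs to converge eventually, but the saving can cost exponential time. For OR with $s>3$, fast convergence under every distribution requires exactly $\max(2T,3T-2)$ clauses, whereas $2T$ suffice for $s<2$. For IDENTITY with enough irrelevant inputs and $s>2$, the threshold is $s(T-1)$.

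Two parameter ranges remain open: $2\le s\le3$ with $2T\le m\le3T-3$ for OR, and the boundary $m=s(T-1)$ in Theorem 4. Our upper bounds are sharp in $N$, but we have not controlled their dependence on $m$. It would also be interesting to know whether Corollary 1 is tight for the OR of $k\ge3$ bits when $s>2^k-1$.

## References

[1] O.-C. Granmo, "The Tsetlin Machine – A game theoretic bandit driven approach to optimal pattern recognition with propositional logic," arXiv:1804.01508, 2018.

[2] M. L. Tsetlin, "On behaviour of finite automata in random medium," *Avtomat. i Telemekh.*, vol. 22, no. 10, pp. 1345–1354, 1961.

[3] X. Zhang, L. Jiao, O.-C. Granmo, and M. Goodwin, "On the convergence of Tsetlin Machines for the IDENTITY- and NOT operators," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 44, no. 10, pp. 6345–6359, 2022.

[4] L. Jiao, X. Zhang, O.-C. Granmo, and K. D. Abeyrathna, "On the convergence of Tsetlin Machines for the XOR operator," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 45, no. 5, pp. 6072–6085, 2023.

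[5] L. Jiao, X. Zhang, and O.-C. Granmo, "On the convergence of Tsetlin Machines for the AND and the OR operators," arXiv:2109.09488, 2021.

[6] X. Zhang, L. Jiao, and O.-C. Granmo, "Convergence analysis of Tsetlin Machines under noise-free and noisy training conditions: From 2 bits to k bits," in *Proc. ICLR*, 2026.

[7] M.-B. Belaid, J. Sharma, L. Jiao, O.-C. Granmo, P.-A. Andersen, and A. Yazidi, "Generalized convergence analysis of Tsetlin automaton based algorithms: A probabilistic approach to concept learning," in *Proc. AAAI*, pp. 15524–15531, 2025.

[8] K. D. Abeyrathna et al., "Building concise logical patterns by constraining Tsetlin Machine clause size," in *Proc. IJCAI*, pp. 3395–3403, 2023.

[9] K. Dumbre, M. Shende, O.-C. Granmo, and L. Jiao, "Pruning redundant literals in Tsetlin Machines via minimal co-firing clauses," arXiv:2612.01468, 2026.

[10] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, no. 3, pp. 502–525, 1982.

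[11] P. Billingsley, *Convergence of Probability Measures*, 2nd ed. Wiley, 1999.

[12] C. H. Papadimitriou, "On selecting a satisfying truth assignment," in *Proc. FOCS*, pp. 163–169, 1991.
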